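# Necessary and Sufficient Bits per Column for Sketched Subspace Clustering at Small Angles

Claude

*Autonomous unpublished manuscript*

***Abstract*— Generic data in a union of $r$-dimensional subspaces can be clustered from $r+1$ rows of a generic rotation. A real number holds unlimited information, so this count does not say how small a sketch can be. We count bits instead, and allow any randomized encoder, linear or not, applied in the same way to each column. Suppose that $r\ge2$, that each subspace holds $m\ge r+1$ Gaussian columns, and that the subspaces are at least $\theta$ apart. With the dimensions and the number of columns fixed, let $\theta$ and then the error probability tend to zero. We show that the optimal number of bits per column is asymptotic to $\frac{(r-1)m}{m-1}\log_2\frac1\theta$. For $m=r+1$, a column therefore costs $r-1/r$ numbers of precision $\theta$, rather than $r+1$. An optimal sketch discards the leading digits of one coordinate. The lower bound holds in every ambient dimension. We also show that a constant number of bits below $(r-1)\log_2\frac1\theta$, every sketch is nearly independent of the labels for some choice of subspaces.**

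## I. Introduction

Subspace clustering asks to group the columns of a matrix $\mathbf X$ according to the unknown $r$-dimensional subspaces that contain them [1]. When $\mathbf X$ is too large to store, one replaces each column by a short summary, or sketch, and clusters the summaries.

The usual sketch is a random linear map. Sparse subspace clustering and related methods provably tolerate such maps when the subspaces are well separated [2], [3]. Pimentel-Alarcón, Balzano and Nowak [4] removed the separation requirement. They showed that $r+1$ rows of a generic rotation determine the clustering with probability 1, and that $r$ rows do not. The same number arises in low-noise classification with known subspaces [5].

These results count rows of linear sketches. Memory is measured in bits, and a sketch need not be linear. Two subspaces at angle $\theta$ first differ around binary digit $\log_2(1/\theta)$, and storing $r+1$ rows to that precision takes $(r+1)\log_2(1/\theta)$ bits per column. A label takes only $\log_2K$ bits when there are $K$ subspaces. The argument of [4] leaves open whether a clever hash could come close to this much smaller figure.

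In this paper we determine how far the factor $r+1$ can be lowered. Take $r\ge 2$, $m\ge r+1$ Gaussian columns per subspace, and an encoder shared by all columns. In the limit of small angles and then small error probability, the optimal factor is

$$\rho\;:=\;r-1+\frac{r-1}{m-1}\;=\;\frac{(r-1)\,m}{m-1}.$$

Thus the count in [4] can always be improved by more than one, and never by more than two. For example, planes with three columns each need $3/2$ numbers per column instead of $3$.

The main work is the lower bound. The encoder does not know how close the subspaces are, and our proof uses the fact that it must succeed at every scale between $\theta$ and $1$.

**Organization of the paper.** Section II gives the model and the three theorems. Section III explains the formula and relates it to earlier work. Section IV contains the proofs.

## II. Model and main results

Throughout, $r\ge2$, $d\ge r+1$, $K\ge2$, $m\ge r+1$ and $n\ge Km$. Logarithms are in base 2.

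Let $S,S'$ be $r$-dimensional subspaces of $\mathbb R^d$, and let $\mathbf U_\perp,\mathbf U'$ be orthonormal bases of $S^\perp$ and $S'$. The $\min(r,d-r)$ singular values of $\mathbf U_\perp^{\mathsf T}\mathbf U'$ are sines of principal angles. Write $\theta_{\max}(S,S')$ for the largest, which is the principal angle distance used in [4], and $\theta_{\min}(S,S')$ for the smallest.

An *instance* consists of $r$-dimensional subspaces $S^1,\dots,S^K$ and a labeling that assigns each of the $n$ columns of $\mathbf X$ to one of them. For $\theta\in(0,1]$, assume:

**A1** The columns are independent, and each is a standard Gaussian vector in its subspace.

**A2** Each subspace holds at least $m$ columns.

**A3** $\theta_{\max}(S^k,S^l)\ge\theta$ for all $k\ne l$.

With $m=r+1$, **A2** is the assumption of [4]. Call an instance *fully separated* if $\theta_{\min}(S^k,S^l)\ge\theta$ for all $k\neq l$. When $d\ge2r$, this bounds every principal angle from below.

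**Definition 1.** *A $b$-bit sketch consists of a random seed $W$ independent of $\mathbf X$, an encoder and a decoder. The encoder is a measurable, possibly randomized, map from a pair $(W,\mathbf x)$ to a message in $\{1,\dots,2^b\}$. It is applied separately to each column. The decoder receives $W$ and the $n$ messages, and outputs a partition of the columns. It errs if this is not the true partition.*

Let $b^\star(\theta,\varepsilon)$ be the least $b$ for which some sketch errs with probability at most $\varepsilon$ on every instance satisfying **A1**–**A3**.

**Example 1.** Let $r=2$ and $m=3$. Project the columns to $\mathbb R^3$ and divide by one coordinate. They become points $(u,y)$ on a union of lines in the plane, and we must recognize collinear triples. Keep $u$ to precision about $\theta$. Keep $y$ to the same precision, but only modulo about $\sqrt\theta$. This takes about $\frac32\log\frac1\theta$ bits.

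There are about $1/\theta$ candidate slopes. A wrong slope explains the two differences of $y$-values in a triple with probability about $(\sqrt\theta)^2$. So this much information is just enough to reject false triples.

Our first theorem carries out this idea in general.

**Theorem 1.** *There is a constant $C$, depending only on $r$ and $m$, such that for all $\theta,\varepsilon\in(0,1]$,*

$$b^\star(\theta,\varepsilon)\;\le\;\rho\log\frac1\theta+C\log\frac n\varepsilon .$$

**Remark 1.** Gaussianity is not essential here. Suppose the coefficients of the columns in orthonormal bases follow any fixed absolutely continuous law. For fixed $n$, events of small Gaussian probability then have uniformly small probability. So the same sketch achieves the factor $\rho$.

Our main result is that no sketch does better.

**Theorem 2.** *Fix $r,d,K,m,n$, with $n=2m$ if $K=2$, and fix $\rho'<\rho$. There are $\varepsilon_0,\theta_0>0$ such that for $\theta<\theta_0$, every sketch with $b\le\rho'\log\frac1\theta$ errs with probability greater than $\varepsilon_0$ on some fully separated instance satisfying **A1**–**A3**. Consequently,*

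$$\lim_{\varepsilon\to0}\ \liminf_{\theta\to0}\frac{b^\star(\theta,\varepsilon)}{\log(1/\theta)}\;=\;\lim_{\varepsilon\to0}\ \limsup_{\theta\to0}\frac{b^\star(\theta,\varepsilon)}{\log(1/\theta)}\;=\;\frac{(r-1)\,m}{m-1}.$$

The error $\varepsilon_0$ may be small. Below the factor $r-1$, the failure is complete.

**Theorem 3.** *Fix $r,d,K,n$ and $\tau>0$, and assume **A1**. There is a constant $C_*$ with the following property. For every sketch with $b\le(r-1)\log\frac1\theta-C_*$, there are $K$ fully separated subspaces for which the laws of the decoder's input under any two labelings are within total variation distance $\tau$. This remains true if each column has its own encoder.*

## III. About the factor ρ and other bounds

The two terms of $\rho$ have different origins. At resolution $\theta$, a subspace contains about $\theta^{-(r-1)}$ directions. To tell it from its neighbors, an encoder must spread these directions over about that many messages. Hence $(r-1)\log\frac1\theta$ bits of each message only describe the position of the column inside its subspace.

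The remaining bits describe the subspace. To recognize one more member of a cluster, the other $m-1$ messages must confine the subspace to a family whose union has small volume. This takes another $(r-1)\log\frac1\theta$ bits in total, which gives the term $\frac{r-1}{m-1}$.

The partial coordinate discrepancy $\delta$ of [4] does not control this cost. For $K=2$, the proof of Theorem 2 draws the pair of subspaces from an absolutely continuous law. Such a pair almost surely has the largest possible discrepancy, $\delta=1$.

The closest lower bounds we know come from communication complexity. Klartag and Regev [6] used the Radon transform for the vector-in-subspace problem, where the two subspaces are orthogonal and the dimension grows; see also [7]. Göös, Harms, Richter and Sofronova [8] found the order of the complexity of integer point–line incidence, by showing that a dense set cannot tell a line from a shifted copy. Theorem 3 follows a similar principle over the reals. In those problems one party knows the subspace, so the term $\frac{r-1}{m-1}$ has no counterpart. The bit lower bounds of [9] concern approximating clustering costs rather than recovering labels.

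Several of our tools are borrowed. Encoding correlated sources modulo a common lattice follows Körner and Marton [10] and Krithivasan and Pradhan [11]. Lemmas 1 and 2(b) below are variants of estimates of Oberlin [12] for unions of planes, which build on Falconer [13]; we prove the forms we need. We also use the standard four-cycle inequality and a discrete form of Riesz's rising sun argument.

We leave open the exact factor for a fixed moderate error probability, and for encoders that vary with the column. As in [4], our decoder searches over subsets of columns, and we make no claim of computational efficiency.

## IV. Proofs

### Proof of Theorem 1

Here $C$ denotes constants depending only on $r$ and $m$. Let $T\ge2$ be a parameter.

*Projection.* The seed consists of independent standard Gaussian arrays $\mathbf G\in\mathbb R^{r\times d}$ and $\mathbf g\in\mathbb R^d$. For a column $\mathbf x$, put $v=\mathbf G\mathbf x$ and

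$$u=(v_1,\dots,v_{r-1})/v_r,\qquad y=\mathbf g\cdot\mathbf x/v_r .$$

Let $\mathbf U_k$ be an orthonormal basis of $S^k$. Then $\mathbf G_k=\mathbf G\mathbf U_k$ is a standard Gaussian $r\times r$ matrix. Columns in $S^k$ satisfy

$$y=a_k\cdot u+c_k,\qquad\text{where }(a_k,c_k)=\mathbf G_k^{-\mathsf T}\mathbf U_k^{\mathsf T}\mathbf g\in\mathbb R^{r-1}\times\mathbb R .$$

Call the seed *regular* if, for all $k\ne l$,

$$\|\mathbf G_k\|,\ \|\mathbf G_k^{-1}\|,\ \|a_k\|\le T,\qquad \|a_k-a_l\|\ge\theta/T .$$

We claim that, except with probability $Cn^2T^{-1/3}$, the seed is regular and every column has $\|u\|\le T$.

The coordinates of $u$ and $a_k$ are standard Cauchy variables. The norm of each row of $\mathbf G_k^{-1}$ is distributed as $1/|Z|$ with $Z$ standard normal. So each upper bound fails with probability at most $C/T$.

For the separation, the first coordinate of $a_k$ is $\mathbf g\cdot\mathbf p_k$, where $\mathbf p_k=\mathbf U_k\mathbf G_k^{-1}e_1\in S^k$. By **A3**, there is a deterministic unit vector $\xi\in\mathbb R^r$ with

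$$\|\mathbf p_k-\mathbf p_l\|\ \ge\ \operatorname{dist}(\mathbf p_k,S^l)\ \ge\ \theta\,|\xi\cdot\mathbf G_k^{-1}e_1| .$$

The vector $\mathbf G_k^{-1}e_1$ has uniform direction and length at least $1/\|\mathbf G_k\|$. Therefore

$$\|a_k-a_l\|\ge\theta\,|Z_1|\,|Z_2|\,\|\mathbf G_k\|^{-1},$$

where $Z_1$ is standard normal and $Z_2$ is a coordinate of a uniform unit vector. Each of the three random factors is below $T^{-1/3}$ with probability at most $CT^{-1/3}$. The claim follows.

Given a regular seed, the vectors $u_i$ of the different columns are independent. For a column in $S^k$, the density of $u$ is

$$C\,|\det\mathbf G_k|^{-1}\,\|\mathbf G_k^{-1}(u,1)\|^{-r}\ \le\ CT^{2r}.\tag{1}$$

*Encoder and decoder.* With $C_1=C_1(r,m)$ large, set

$$H=C_1T^{3r},\qquad J=H^{m+2},\qquad h=\frac{\theta}{H^4J^r},\qquad \Lambda=H^3J^r\,h^{\frac{m-r}{m-1}} .$$

Write $|\cdot|_\Lambda$ for the distance to $\Lambda\mathbb Z$. If $\|u\|\le T$, the encoder sends grid points $\hat u\in\mathbb R^{r-1}$ and $\hat y\in\mathbb R/\Lambda\mathbb Z$ with $\|\hat u-u\|\le h$ and $|\hat y-y|_\Lambda\le h$. Otherwise it sends an arbitrary message. The number of bits is at most

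$$(r-1)\log\frac Th+\log\frac\Lambda h+C\ \le\ \rho\log\frac1\theta+C\log T .$$

A set $I$ of $m$ columns *passes* if there are $a$ and $c$ with $\|a\|\le T$ and

$$|\hat y_i-a\cdot\hat u_i-c|_\Lambda\le2Th\qquad\text{for all }i\in I .$$

The decoder outputs the connected components of the hypergraph of passing sets.

On the event of the claim, every set of $m$ columns from one subspace passes. By **A2**, it remains to show that no set with mixed labels passes.

*Mixed sets.* Fix a regular seed and a mixed set $I$. Let $\mathcal N$ be the product of maximal $h$-separated subsets of $\{\|a\|\le T\}$ and of $\mathbb R/\Lambda\mathbb Z$. Suppose $I$ passes and all $\|u_i\|\le T$. Then for some $(a,c)\in\mathcal N$, all of the independent events

$$\mathcal E_i(a,c)=\big\{\|u_i\|\le T,\ \ |y_i-a\cdot u_i-c|_\Lambda\le6Th\big\},\qquad i\in I,$$

occur.

Let column $i$ have label $k$, and put $\lambda_i=\|a-a_k\|$. The event $\mathcal E_i(a,c)$ confines $u_i$ to at most $13T(1+\lambda_i/\Lambda)$ slabs of width $12Th/\lambda_i$ in the ball of radius $T$. By (1),

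$$\mathsf P\big(\mathcal E_i(a,c)\big)\le \frac{Hh}{\min(\lambda_i,\Lambda)} .\tag{2}$$

The event is empty unless $|c-c_k|_\Lambda\le T\lambda_i+6Th$. Discard the pairs $(a,c)$ for which one of the events is empty, and let $\lambda=\min_{i\in I}\lambda_i$. For each $t\ge h$, at most $H(t/h)^r$ remaining pairs have $\lambda<2t$. We split the union bound into three ranges.

(i) *$\lambda\ge\Lambda$.* Since $|\mathcal N|\le H\Lambda h^{-r}$, these pairs contribute at most

$$H\Lambda h^{-r}\Big(\frac{Hh}\Lambda\Big)^m=\frac{H^{m+1}h^{m-r}}{\Lambda^{m-1}}\le\frac1H .$$

(ii) *$Jh\le\lambda<\Lambda$.* The pairs in this range with $t\le\lambda<2t$ contribute at most $H(t/h)^r(Hh/t)^m\le H^{m+1}h/t$. Summing over $t=Jh,2Jh,4Jh,\dots$ gives at most $2/H$.

(iii) *$\lambda<Jh$.* There are at most $HJ^r$ such pairs. Since $I$ is mixed, for each of them some column has $\lambda_i\ge\theta/T-Jh\ge\theta/(2T)$. Applying (2) to that column alone bounds the contribution by

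$$H^2J^r\Big(\frac{2Th}\theta+\frac h\Lambda\Big)\le\frac2H .$$

The total error probability is at most $Cn^2T^{-1/3}+5n^m/H$. Taking $T$ to be a large constant power of $n/\varepsilon$ completes the proof. □

### Two lemmas for the lower bounds

From now on, constants may depend on all the fixed parameters, but not on $\theta$ or on the sketch.

Let $D=r(d-r)$, and identify $(d-r)\times r$ matrices with $\mathbb R^D$. Put

$$Q_0=[0,1)^D,\qquad S_B=\{(v,Bv):v\in\mathbb R^r\}.$$

Let $E$ be the $(d-r)\times r$ matrix with ones on the diagonal and zeros elsewhere. For $S_B$ and $S_{B'}$, suitable bases give

$$\mathbf U_\perp^{\mathsf T}\mathbf U'=(I+BB^{\mathsf T})^{-1/2}(B'-B)(I+B'^{\mathsf T}B')^{-1/2}.$$

Hence on any bounded set of matrices there is a constant $C_0$ with

$$\theta_{\min}(S_B,S_{B'})\ \ge\ \sigma_{\min}(B-B')/C_0 .\tag{3}$$

A standard Gaussian vector in $S_B$ has the form $(v,Bv)$ with

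$$v\sim N\big(0,(I+B^{\mathsf T}B)^{-1}\big).\tag{4}$$

Let $p$ be a bounded probability density supported in $V_T=\{\|v\|\le T,\ |v_r|\ge1/T\}$, where $T$ is now a constant. Define

$$Rf(B)=\int f(v,Bv)\,p(v)\,dv .$$

Fix a smooth compactly supported function $\chi$ on $\mathbb R^D$ that equals 1 on $[-1,2]^D$.

**Lemma 1.** *For every bounded Borel function $f$ on $\mathbb R^d$ with bounded support,*

$$\int|\widehat{\chi Rf}(\Xi)|^2\,(1+\|\Xi\|)^{r-1}\,d\Xi\ \le\ C\|f\|_2^2 .$$

*Proof.* If $B$ is uniform on a fixed cube, then $Bv$ has a density bounded uniformly in $v\in V_T$. So $\|\chi Rf\|_2\le C\|f\|_2$, and by approximation we may assume that $f$ is smooth. Let $\tilde f(v,\xi)$ be the Fourier transform of $f$ in its last $d-r$ variables. Since $\xi\cdot Bv=\langle\xi v^{\mathsf T},B\rangle$,

$$\widehat{\chi Rf}(\Xi)=\iint\tilde f(v,\xi)\,\hat\chi(\Xi-\xi v^{\mathsf T})\,p(v)\,dv\,d\xi .$$

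For any $\Xi_0$, the set of $(v,\xi)$ with $v\in V_T$ and $\|\xi v^{\mathsf T}-\Xi_0\|\le1$ has volume at most $C(1+\|\Xi_0\|)^{-(r-1)}$. Indeed, given $v_r$, the last column confines $\xi$ to a ball of radius $T$. If $\|\Xi_0\|\ge2$, then also $\|\xi\|\ge\|\Xi_0\|/(2T)$. Given $\xi$, each of $v_1,\dots,v_{r-1}$ lies in an interval of length $2/\|\xi\|$.

Since $\hat\chi$ decays rapidly, it follows that

$$\iint|\hat\chi(\Xi-\xi v^{\mathsf T})|\,p(v)\,dv\,d\xi\le C(1+\|\Xi\|)^{-(r-1)} .$$

By Cauchy–Schwarz,

$$(1+\|\Xi\|)^{r-1}|\widehat{\chi Rf}(\Xi)|^2\le C\iint|\tilde f(v,\xi)|^2\,|\hat\chi(\Xi-\xi v^{\mathsf T})|\,p(v)\,dv\,d\xi .$$

Integrate over $\Xi$ and apply Plancherel's theorem. □

For a fixed seed, let $F_\mu(B)$ be the probability that the column $(v,Bv)$, with $v\sim p$, receives the message $\mu$. Thus $\sum_\mu F_\mu=1$.

Fix a smooth real function $\varphi$ supported in $[-1,1]^D$, with integral 1 and vanishing moments of orders $1,\dots,r$. Put $\varphi_\alpha=\alpha^{-D}\varphi(\cdot/\alpha)$. A *cube of level $t$* is a dyadic subcube of $Q_0$ with side $2^{-t}$, and $Q_t(B)$ is the one containing $B$.

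**Lemma 2.** *(a) For $0<\alpha\le1$,*

$$\sum_\mu\int_{Q_0}|F_\mu-F_\mu*\varphi_\alpha|^2\ \le\ C\alpha^{r-1}.$$

*(b) Let $0<\eta<r-1$. Let $\nu$ be a measure on $Q_0$ with bounded density that gives every cube of every level $t\ge0$ mass at most $2^{-t(D-r+1+\eta)}$. Then $|\int Rf\,d\nu|\le C_\eta\|f\|_2$ for all $f$ as in Lemma 1. The constant does not depend on the bound on the density.*

*Proof.* (a) Let $f_\mu(\mathbf x)$ be the probability that $\mathbf x$ receives the message $\mu$, set to zero outside the bounded set $\{(v,Bv):v\in V_T,\ B\in[-1,2]^D\}$. Then $F_\mu=\chi Rf_\mu$ on $[-1,2]^D$, and $\sum_\mu\|f_\mu\|_2^2\le\sum_\mu\int f_\mu\le C$. The moment conditions give $|1-\hat\varphi(\alpha\Xi)|^2\le C(\alpha\|\Xi\|)^{r-1}$. Now apply Plancherel's theorem and Lemma 1.

(b) For $j\ge0$, let $\zeta_j$ be the uniform probability density on the ball of radius $2^{-j}/10$ about the origin. Then $|\hat\zeta_j|\ge1/2$ on $\{\|\Xi\|\le2^j\}$, so

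$$\int_{\|\Xi\|\le2^j}|\hat\nu|^2\ \le\ 4\|\nu*\zeta_j\|_1\|\nu*\zeta_j\|_\infty\ \le\ C\,2^{j(r-1-\eta)} .$$

Summing over dyadic shells gives $\int|\hat\nu|^2(1+\|\Xi\|)^{-(r-1)}\le C_\eta$. Conclude with Parseval's identity, Cauchy–Schwarz and Lemma 1. □

### Proof of Theorem 2

We may assume $\rho'>r-1$. Define $\eta$ by $4\eta=(m-1)(\rho-\rho')$, so that

$$(m-1)\big(\rho'-(r-1)\big)=r-1-4\eta>0 .\tag{5}$$

Suppose the theorem fails. Then there is a sequence of sketches with $\theta\to0$ and $b\le\rho'L$, where $L=\log\frac1\theta$, whose worst error $\varepsilon$ on fully separated instances tends to zero. All limits below are along this sequence. Put $N=\lfloor L-\sqrt L\rfloor$, and let $p$ be uniform on $[1,2]^r$.

**Step 1: clustering gives a test at every scale.**

For $0\le s\le N$, consider the following experiment. Choose a uniformly random cube $Q$ of level $s$, and independent uniform points $B,B'\in Q$. Set $S^1=S_B$, $S^2=S_{B'}$, and $S^k=S_{kDE}$ for $k\ge3$.

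Give $S^1$ and $S^2$ exactly $m$ columns each, drawn with $v\sim p$. The positions of $m-1$ columns of each are fixed. A fair coin decides which of two further positions belongs to which subspace. The remaining columns are Gaussian in $S^3,\dots,S^K$, with fixed labels satisfying **A2**.

By (3) and $2^N\theta\to0$, the subspaces are fully separated with probability $1-o(1)$, uniformly in $s$. The Gaussian density (4) is at least $c\,p$ for a constant $c>0$, uniformly over $Q_0$. So the error in the experiment is at most $c^{-2m}\varepsilon+o(1)$.

Let $e_s$ be this error conditioned on the seed. By averaging, we can fix a seed for which

$$e_N+\frac1N\sum_{s<N}e_s\to0 .$$

We now define two laws for a triple $(B,Y,Z)$. Under both, $B$ is uniform on $Q_0$, and $Y=(Y_1,\dots,Y_{m-1})$ lists the messages of $m-1$ independent columns $(v,Bv)$ with $v\sim p$.

- Under $\mathsf P$, $Z$ is the message of one more such column.
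- Under $\mathsf P_s$, $Z$ is the message of a column $(v,B'v)$, where $B'$ is a fresh uniform point of $Q_s(B)$.

Put $\gamma_s=(2e_s)^{1/4}$. We claim that there is an event $\mathcal A_s$, determined by $(Q_s(B),Y,Z)$, such that

$$\mathsf P(\mathcal A_s^c)+\mathsf P_s(\mathcal A_s)\le\gamma_s .\tag{6}$$

To see this, let $\pi$ be the law of $(Y,Z)$ under $\mathsf P$ given $Q_s(B)=Q$, with marginals $\pi_1,\pi_2$. The corresponding law under $\mathsf P_s$ is $\pi_1\otimes\pi_2$. The two outcomes of the coin give different partitions. So even a decoder that knows $Q$ has conditional error at least

$$\frac12\sum_{y,y',z,z'}\min\{\pi(y,z)\pi(y',z'),\ \pi(y,z')\pi(y',z)\}.$$

Let $g=\min\{1,\pi/(\pi_1\pi_2)\}$. Since $0\le g\le1$, the sum is at least

$$\mathsf E\big[g(y,z)\,g(y',z')\,g(y,z')\,g(y',z)\big]\ \ge\ (\mathsf E g)^4=\big(1-\mathrm{TV}(\pi,\pi_1\otimes\pi_2)\big)^4 .$$

Here $y,y'\sim\pi_1$ and $z,z'\sim\pi_2$ are independent, and the inequality is Cauchy–Schwarz applied twice.

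Average over $Q$ and use Jensen's inequality. The laws of $(Q_s(B),Y,Z)$ under $\mathsf P$ and $\mathsf P_s$ are then at total variation distance at least $1-\gamma_s$, which proves (6). By our choice of seed and concavity,

$$\gamma_N\to0\qquad\text{and}\qquad\bar\gamma:=\frac1N\sum_{s<N}\gamma_s\to0 .$$

**Step 2: a typical message is unlikely even when the subspace is known.**

Let $\beta=2^{-(r-1)N}$. We show that

$$\mathsf P\big(F_Z(B)>\beta\big)\to0 .\tag{7}$$

Fix $\kappa\in(0,\frac12)$, and put $\alpha=\kappa2^{-N}$ and $\lambda=2\|\varphi\|_\infty\kappa^{-D}\ge1$. Let $\bar F_\mu(B)$ be the mean of $F_\mu$ over $Q_N(B)$. The likelihood ratio of $\mathsf P$ to $\mathsf P_N$ is $F_Z(B)/\bar F_Z(B)$. By (6),

$$\mathsf P\big(F_Z(B)\le\lambda\bar F_Z(B)\big)\le\mathsf P(\mathcal A_N^c)+\lambda\,\mathsf P_N(\mathcal A_N)\le\lambda\gamma_N .$$

Also, $B$ is within distance $\alpha$ of the boundary of $Q_N(B)$ with probability at most $2D\kappa$. Outside these two events,

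$$|F_Z*\varphi_\alpha(B)|\le\|\varphi\|_\infty\kappa^{-D}\bar F_Z(B)\le\tfrac12F_Z(B),$$

and so $F_Z(B)\le2|F_Z-F_Z*\varphi_\alpha|(B)$.

The pair $(B,Z)$ has density $F_\mu(B)$, and $F_\mu\le F_\mu^2/\beta$ wherever $F_\mu>\beta$. Lemma 2(a) therefore gives

$$\begin{aligned}\mathsf P\big(F_Z(B)>\beta\big)&\le\lambda\gamma_N+2D\kappa+\frac4\beta\sum_\mu\int_{Q_0}|F_\mu-F_\mu*\varphi_\alpha|^2\\&\le\lambda\gamma_N+2D\kappa+C\kappa^{r-1}.\end{aligned}$$

Take the limit superior along the sequence, and then let $\kappa\to0$. This proves (7).

**Step 3: $m-1$ messages leave the subspace spread out at many scales.**

In this step all probabilities refer to $\mathsf P$. The posterior density of $B$ given $Y=y$ is

$$q_y(B)=\frac{\prod_{j<m}F_{y_j}(B)}{\mathsf P(Y=y)} .$$

Evaluate it at the random pair $(Y,B)$. Each $(B,Y_j)$ has the law of $(B,Z)$, so by (7) the numerator is at most $\beta^{m-1}$ with probability $1-o(1)$. Since $Y$ takes at most $2^{(m-1)b}$ values, the denominator is at least $2^{-(m-1)b}/N$ with probability at least $1-1/N$. By (5) and $L=N+o(N)$,

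$$q_Y(B)\le2^{(r-1-3\eta)N}\quad\text{with probability }1-o(1).\tag{8}$$

Let $A_t$ be the mean of $q_Y$ over $Q_t(B)$, so that $A_0=1$. Given $Y$, the dyadic maximal inequality shows that the set of $B$ with $\sup_tA_t>2^{(r-1-2\eta)N}$ has volume at most $2^{-(r-1-2\eta)N}$. The part of this set on which the bound in (8) holds has posterior mass at most $2^{-\eta N}$. Hence

$$\sup_{t\ge0}A_t\le2^{(r-1-2\eta)N}\quad\text{with probability }1-o(1).\tag{9}$$

Put $w_t=(r-1-\eta)t-\log A_t$. Call the scale $s$ *good* if $w_t\ge w_s$ for all $t\ge s$. This is a property of $(Y,B)$.

Let $\underline w_s=\inf_{t\ge s}w_t$. Then $\underline w_0\le0$, and on the event (9) we have $\underline w_N\ge\eta N$. If $\underline w_{s+1}>\underline w_s$, then $s$ is good and $\underline w_{s+1}-\underline w_s\le w_{s+1}-w_s$. So on that event,

$$\eta N\le\sum_{s<N}\mathbb 1_{\{s\text{ good}\}}\,(w_{s+1}-w_s)_+ .\tag{10}$$

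Within a cube of level $s$, the subcubes on which $A_{s+1}\le2^{-x}A_s$ carry at most a fraction $2^{-x}$ of the posterior mass. Thus $\log(A_s/A_{s+1})$ has an exponential upper tail, and $\mathsf E(w_{s+1}-w_s)_+^2\le C$.

Take expectations in (10) and apply Cauchy–Schwarz. For large $N$ we obtain

$$\frac1N\sum_{s<N}\mathsf P(s\text{ good})\ \ge\ \frac{\eta^2}{C} .\tag{11}$$

**Step 4: the tests of Step 1 make good scales rare.**

Fix $s<N$, and condition on $Y$ and $Q=Q_s(B)$. This pair has the same law under $\mathsf P$ and $\mathsf P_s$. Write $B=B_Q+2^{-s}\tilde B$, where $B_Q$ is the lower corner of $Q$ and $\tilde B\in Q_0$.

Let $\nu$ be the conditional law of $\tilde B$, restricted to the set where $s$ is good and not renormalized. If a cube of level $t$ meets that set, then its $\nu$-mass is at most

$$2^{-Dt}A_{s+t}/A_s\ \le\ 2^{-t(D-r+1+\eta)},$$

by the definition of a good scale. All other cubes have mass zero. So Lemma 2(b) applies to $\nu$.

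Let $\psi$ be the density of $(v,B''v)$ when $v\sim p$ and $B''$ is uniform on $Q_0$. This is a fixed function, positive almost everywhere on the bounded set

$$\Omega=\Big\{(v,y):\ v\in[1,2]^r,\ \ 0\le y_i<\textstyle\sum_jv_j\ \text{ for all }i\Big\}.$$

Hence $\omega(\kappa):=\operatorname{vol}(\Omega\cap\{\psi<\kappa\})$ tends to zero as $\kappa\to0$.

For $(v,y)\in\Omega$, let $f(v,y)$ be the probability that $\mathcal A_s$ occurs when $Z$ is the message of the column $(v,\,B_Qv+2^{-s}y)$. Set $f=0$ outside $\Omega$. Then

$$\mathsf P(\mathcal A_s,\ s\text{ good}\mid Y,Q)=\int Rf\,d\nu\le C\|f\|_2,\qquad\mathsf P_s(\mathcal A_s\mid Y,Q)=\int f\psi .$$

Since $0\le f\le1$, we have $\|f\|_2^2\le\omega(\kappa)+\kappa^{-1}\int f\psi$ for every $\kappa>0$. Average over $(Y,Q)$ and then over $s$, using (6) and Jensen's inequality. This gives

$$\frac1N\sum_{s<N}\mathsf P(s\text{ good})\ \le\ \bar\gamma+C\big(\omega(\kappa)+\bar\gamma/\kappa\big)^{1/2}.$$

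Since $\bar\gamma\to0$ and $\kappa$ is arbitrary, the left side tends to zero. This contradicts (11) and proves the lower bound. The limits in the statement follow from it and Theorem 1. □

### Proof of Theorem 3

Let $p$ be the standard Gaussian density conditioned on $V_T$. Choose $T$ large and $\kappa<\frac12$ small, so that the law (4) is within total variation distance $\tau/(4n)$ of $p$ for every $B\in[0,2\kappa]^D$.

Let $B$ be uniform on $[0,\kappa]^D$. Put $B_k=B+kC_0\theta E$ and $S^k=S_{B_k}$, where $C_0$ is the constant in (3) for $Q_0$. Since $b\ge0$, the hypothesis gives $\theta^{r-1}\le2^{-C_*}$. For large $C_*$, all $B_k$ therefore lie in $[0,2\kappa]^D$, and the subspaces are fully separated.

Fix the seed and the encoder of one column. Because $\sum_\mu F_\mu=1$,

$$\sum_\mu|F_\mu*\varphi_\alpha(B_k)-F_\mu*\varphi_\alpha(B)|\le\|\varphi_\alpha(\cdot+B_k-B)-\varphi_\alpha\|_1\le C\theta/\alpha .$$

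Both $B$ and $B_k$ have density at most $\kappa^{-D}$ on $Q_0$. So Lemma 2(a) and Cauchy–Schwarz give, for $\alpha\le1$,

$$\mathsf E_B\sum_\mu|F_\mu(B_k)-F_\mu(B)|\ \le\ C\big(2^b\alpha^{r-1}\big)^{1/2}+C\theta/\alpha .$$

Take $\alpha=A\theta$. The right side is at most $C(A^{r-1}2^{-C_*})^{1/2}+C/A$. Choose $A$, and then $C_*$, so large that this is at most $\tau/(4nK)$ and $\alpha\le1$.

Sum over all $k$ and all columns, and average over the seed. For some value of $B$, the resulting sum is at most $\tau/4$. Fix that value.

Under any labeling, replacing the law of every $v$ by $p$ changes the law of the decoder's input by at most $\tau/4$. Replacing every $B_k$ by $B$ then changes it by at most another $\tau/4$. The law so obtained does not depend on the labeling, and the triangle inequality finishes the proof. □

## References

[1] R. Vidal, *Subspace clustering*, IEEE Signal Processing Magazine, 2011.

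[2] R. Heckel, M. Tschannen and H. Bölcskei, *Dimensionality-reduced subspace clustering*, arXiv:1507.07105, 2015.

[3] Y. Wang, Y.-X. Wang and A. Singh, *A theoretical analysis of noisy sparse subspace clustering on dimensionality-reduced data*, arXiv:1610.07650, 2016.

[4] D. Pimentel-Alarcón, L. Balzano and R. Nowak, *Necessary and sufficient conditions for sketched subspace clustering*, Allerton Conference on Communication, Control, and Computing, 2016.

[5] H. Reboredo, F. Renna, R. Calderbank and M. Rodrigues, *Bounds on the number of measurements for reliable compressive classification*, arXiv:1607.02801, 2016.

[6] B. Klartag and O. Regev, *Quantum one-way communication can be exponentially stronger than classical communication*, ACM Symposium on Theory of Computing, 2011.

[7] C. Wang, *Tight bounds on the randomized communication complexity of vector-in-subspace*, arXiv:2610.30052, 2026.

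[8] M. Göös, N. Harms, F. Richter and A. Sofronova, *No constant-cost protocol for point–line incidence*, arXiv:2604.03805, 2026.

[9] Y. Li, R. Wang and D. Woodruff, *Tight bounds for the subspace sketch problem with applications*, arXiv:1904.05543, 2019.

[10] J. Körner and K. Marton, *How to encode the modulo-two sum of binary sources*, IEEE Transactions on Information Theory, 1979.

[11] D. Krithivasan and S. Pradhan, *Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function*, IEEE Transactions on Information Theory, 2009.

[12] D. Oberlin, *Exceptional sets of projections, unions of k-planes, and associated transforms*, arXiv:1107.4913, 2011.

[13] K. Falconer, *Hausdorff dimension and the exceptional set of projections*, Mathematika, 1982.
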